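# How Often Must Federated Learning Wait for Its Stragglers? Near-Optimal Participation Schedules for Statistical Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $N$ nodes holds only $s$ i.i.d. samples, a federated method needs data from slow nodes to reach the statistical accuracy of the whole network. Adaptive node participation limits the resulting delay by starting with the fastest nodes and adding slower ones over time. We ask, for every $n$, how many rounds must involve a node outside the $n$ fastest. For smooth strongly convex losses with condition number $\kappa\ge s$, in unrestricted dimension, and for $n$ up to a constant fraction of $N$, the answer is
$$1+\min\Big\{\sqrt{\kappa/s},\ \frac{\kappa}{ns}\Big\}$$
up to logarithmic factors. The lower bound allows unlimited reuse of the fast nodes' samples, so the rate $\sqrt{\kappa/(ns)}$ of accelerated statistical preconditioning has no dimension-free counterpart. The upper bound is attained for all $n$ at once by a single-pass method that interleaves fast and slow rounds. We prove that schedules which only add nodes cannot attain it. We also obtain the optimal wall-clock time for every speed profile, up to logarithmic factors.

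## 1 Introduction

A round of federated training lasts as long as its slowest participant needs to reply. If the fast nodes had unlimited data, the server could ignore the slow ones. With finite local datasets it cannot, because the error of the learned model is limited by the number of samples it has seen.

Reisizadeh et al. (2020) addressed this tension with `FLANP`. That method trains on the fastest nodes until it reaches the statistical accuracy of their data, doubles the number of participants, and repeats. Their analysis assigns $\Theta(\kappa)$ rounds to each stage, where $\kappa$ is the condition number. Let $R(n)$ denote the number of rounds that involve some node outside the $n$ fastest. For `FLANP`, $R(n)$ is of order $\kappa\log(N/n)$.

The function $R(\cdot)$ describes how exposed a method is to stragglers. For example, if a round whose slowest participant is node $i$ takes time $T_i$, the total time is $\sum_{n\ge0} R(n)(T_{n+1}-T_n)$, where $T_0=0$. In this paper we ask how small $R(n)$ can be, whether one schedule can make it that small for every $n$, and whether such a schedule can keep the slow nodes for last.

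There is a natural guess. The $m=ns$ samples of the fast nodes can serve as a preconditioner. For ridge regression this lowers the condition number to about $(\kappa/m)\log d$ in dimension $d$ (Hendrikx et al., 2020), and acceleration then suggests $R(n)\approx\sqrt{\kappa/m}$. We show that the dimension-free answer is instead the square of this quantity, capped at $\sqrt{\kappa/s}$. In effect, a method with $k$ slow rounds can do no better than to split the fast samples into $k$ parts and use each part once. This leads to the equation $k\approx\sqrt{\kappa/(m/k)}$, whose solution is $k\approx\kappa/m$.

Our contributions are the following. They concern networks that hold more than $\kappa$ samples, by at least a logarithmic factor.

- We give a method, Federated Learning with Interleaved Node Participation (`FLINP`), with $R(n)=\widetilde O(1+\min\{\sqrt{\kappa/s},\kappa/(ns)\})$ for all $n$ in the same run. It needs the order of the speeds but not their values (Theorem 1).
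- We prove a matching lower bound for randomized, asynchronous methods with unlimited local steps and sample reuse (Theorem 2).
- We prove that every schedule that only adds nodes has $R(n)=\widetilde\Omega(\sqrt{\kappa/s})$, even when $n$ is a constant fraction of $N$ (Theorem 3).
- We deduce the optimal wall-clock time for arbitrary speeds, up to logarithmic factors (Theorem 4). For exponentially distributed computation times it depends on $\kappa$ only through logarithms.

**Related Work.** The total number of rounds is the case $n=0$ of our question. Lee et al. (2015) showed that it is $\widetilde\Theta(\sqrt{\kappa/s})$ for randomly partitioned finite sums. Novoselov et al. (2026) proved the corresponding result for convex interpolating losses with sample reuse. Neither lower bound distinguishes fast nodes from slow ones. At the other extreme, streaming SVRG needs only logarithmically many large batches once about $\kappa$ cheap samples per stage are available (Frostig et al., 2015). For one fixed $n$, the accelerated SVRG scheme of Lee et al. suggests the same upper bound as ours up to logarithms. The new parts here are the lower bound and the attainment of all values of $n$ together.

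Statistical preconditioning was developed by Shamir et al. (2014), Zhang and Xiao (2015) and Hendrikx et al. (2020). These guarantees rest on Hessian concentration, which involves either the dimension or special structure of the loss. Optimal time complexities for workers of unequal speed were established by Tyurin and Richtárik (2023). Begunov and Tyurin (2026) showed that in their model a fixed set of fastest workers is nearly optimal. There, each worker can draw unlimited fresh samples, so the tension studied here does not arise.

Our method combines negative momentum (Allen-Zhu, 2017), nested variance reduction (Zhou et al., 2018), and mixtures of proximal centers with different delays (Zhang and Jaillet, 2025). Our lower bound uses coordinates that a sample misses (Shalev-Shwartz et al., 2009), symmetrization (Minsky and Papert, 1969), and an estimate in the spirit of incomplete polynomials (Lorentz, 1977). The random rotation argument is related to those of Braverman et al. (2020), Chewi et al. (2023) and Novoselov et al. (2026).

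## 2 Federated Learning Setup

A server communicates with $N\ge2$ nodes. Each node stores $s$ samples, drawn independently from a common distribution before training starts. For a loss $\ell(w,z)$ with $w\in\mathbb R^d$, define
$$\mathcal L(w)=\mathbb E\,\ell(w,Z),\qquad w^*=\arg\min\mathcal L,\qquad \mathcal E(w)=\mathcal L(w)-\mathcal L(w^*).$$
Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Statistical Accuracy.** For $\mu$-strongly convex losses with gradient variance at most $\sigma^2$, the statistical accuracy of $m$ samples is
$$V_m=\frac{\sigma^2}{\mu m},\qquad V_0=\infty.$$
The goal is a model $\hat w$ with $\mathbb E\,\mathcal E(\hat w)\le\varepsilon$. The main case is $\varepsilon=CV_{Ns}$. We make no uniform convergence assumption.

**System Heterogeneity Model.** Node $i$ needs time $T_i$ to evaluate the gradient of one sample, where $0<T_1\le\dots\le T_N$. Communication and server computation take no time.

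The server acts through *requests*. It sends a finite list of vectors and an integer $\tau\ge1$ to an idle node $i$. The node adaptively evaluates $\tau$ gradients of its own samples, with repetition allowed. Each evaluation point lies in the linear span of the vectors sent and the gradients already computed in this request. The node returns the gradients after time $\tau T_i$. This covers the local steps of `FedAvg` and `FedGATE`.

The server itself is not subject to any span condition. Its requests and its output may be arbitrary randomized functions of the replies received so far. We require only that the total number of vectors it sends has a finite bound that does not depend on $d$.

**Waiting Profile.** A run *waits $k$ times* for a set of nodes if it contains $k$ requests to nodes of that set, each issued no earlier than the return of the previous one. We let $R(n)$ be the largest number of waits for $\{n+1,\dots,N\}$ over all runs. For a synchronous method, this counts the rounds that include a node outside the $n$ fastest.

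A synchronous method is *growing* if the index of its slowest participant never decreases from one round to the next. `FLANP` is growing for every full-participation subroutine and every rule for switching stages.

## 3 Interleaved Node Participation Approach

An accelerated method needs about $\sqrt\kappa$ steps to reduce the error by a constant factor. We split its gradient estimate into levels. Level $j$ estimates how the gradient changed over about $2^j$ steps. It is refreshed once every $2^j$ steps, from a new batch of about $4^j$ samples.

The levels below $j$ then use about $2^j\sqrt\kappa$ samples, and the remaining levels are refreshed about $\sqrt\kappa/2^j$ times. The product of these two numbers is $\kappa$ for every $j$. Placing lower levels on faster nodes therefore gives $R(n)\approx\kappa/(ns)$ for every $n$.

The difficulty is that an error at level $j$ persists for $2^j$ steps and is amplified by momentum. We control it by pulling both sequences of the accelerated method toward their own averages at every time scale.

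### 3.1 A Multi-Timescale Accelerated Stage

A stage has $K=2^J$ steps, indexed by $t=0,\dots,K-1$. For $0\le j\le J$, a *level-$j$ block* is a set of steps $\{l2^j,\dots,(l+1)2^j-1\}$. Choose positive weights $\theta_1,\dots,\theta_J$ with $\sum_j\theta_j\le1$ and $\theta_{j+1}\le2\theta_j$, and set
$$\beta_j=2^{-j}\theta_j\ \ (j\ge1),\qquad \beta_0=1-\sum_{j=1}^J\beta_j,\qquad B_j=\big\lceil4/\beta_{j+1}^2\big\rceil,\qquad \alpha=\frac1{\sqrt\kappa},\qquad \eta=\frac{\alpha}{2\mu}.$$
Then $\beta_0\ge\beta_1\ge\dots\ge\beta_J$ and $\sum_{j=0}^J2^j\beta_j\le2$.

> **Algorithm 1:** `Stage`$(w,g)$, where $g$ is an estimate of $\nabla\mathcal L(w)$
>
> For $t=0,\dots,K-1$:
>
> 1. For $0\le j\le J$, let $(x_t^j,v_t^j)$ be the average of the pairs $(x_{t'},v_{t'})$ over the level-$j$ block preceding the one that contains $t$. If $t<2^j$, let $(x_t^j,v_t^j)=(w,w)$.
> 2. Set $\bar x_t=\sum_j\beta_jx_t^j$, $\ \bar v_t=\sum_j\beta_jv_t^j$ and $y_t=(\bar x_t+\alpha\bar v_t)/(1+\alpha)$. Write $u_t^0=y_t$ and $u_t^j=x_t^j$ for $j\ge1$.
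> 3. For $0\le j<J$: if $2^j$ divides $t$, let $d_t^j$ be the mean of $\nabla\ell(u_t^j,z)-\nabla\ell(u_t^{j+1},z)$ over $B_j$ unused samples $z$. Otherwise let $d_t^j=d_{t-1}^j$.
> 4. Set $g_t=g+\sum_{j<J}d_t^j$, $\ v_t=\bar v_t-\eta g_t$ and $x_t=(\bar x_t+\alpha v_t)/(1+\alpha)$.
>
> Return $w^+=\frac1K\sum_tx_t$.

The next proposition shows that the stale estimates do not destroy acceleration. Its constants do not depend on the number of levels.

**Proposition 1.** *Let every $\ell(\cdot,z)$ be convex with $L$-Lipschitz gradient, let $\mathcal L$ be $\mu$-strongly convex, and let $\kappa=L/\mu$. If $K\ge12\sqrt\kappa$, then for all fixed $w$ and $g$,*
$$\mathbb E\,\mathcal E(w^+)\le\frac{24\sqrt\kappa}{K}\,\mathcal E(w)+\frac2\mu\|g-\nabla\mathcal L(w)\|^2 .$$

### 3.2 `FLINP`: Assigning Levels to Nodes

> **Algorithm 2:** `FLINP`, with parameters $\rho\ge4$, $P$, $A$, $j_0$ and $(\theta_j)$
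>
> Let $K$ be the least power of two with $K\ge24\rho\sqrt\kappa$, and let $w_0=0$.
>
> For $l=1,\dots,P$: let $g$ be the mean of $\nabla\ell(w_{l-1},z)$ over $\lceil2^{l-P}A\rceil$ unused samples, and set $w_l=\texttt{Stage}(w_{l-1},g)$.
>
> Return $w_P$.

Samples are assigned to the batches of all stages before training. The samples used by levels below $j_0$ during one level-$j_0$ block form a *bundle*. We choose $j_0$ so that a bundle has at most $s$ samples.

List the samples from node $1$ to node $N$. The bundles come first, each on a single node. If a bundle does not fit in what remains of a node, that remainder is skipped. The batches of levels $j_0,\dots,J-1$ follow, level by level. The batches for $g$ come last.

Each level-$j_0$ block takes at most two rounds. In the first, the server refreshes the levels $j\ge j_0$ that are due, together with $g$ if a stage is starting. In the second, the node holding the bundle performs the steps of the block locally. If $j_0=0$, the second round is not needed.

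Within a stage, the highest level refreshed in successive blocks exceeds $j_0$ by $0,1,0,2,0,1,0,3,\dots$. Thus each slow round is followed by faster rounds that make use of its information.

## 4 Theoretical Results

We first bound the waiting profile of `FLINP`. We then prove lower bounds, and finally convert both into statements about time.

### 4.1 Optimization Guarantees

**Assumption 1.** Every $\ell(\cdot,z)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge4$.

**Assumption 2.** For all $w$, $\ \mathbb E\|\nabla\ell(w,Z)-\nabla\mathcal L(w)\|^2\le\sigma^2$. Moreover, $\mathcal E(0)\le\Delta$.

A *problem* is a loss and a distribution, in any dimension, that satisfy both assumptions. For $r\ge1$ and $s\le\kappa$, define
$$W_r(n)=\begin{cases}r\sqrt{\kappa/s},& n\le r\sqrt{\kappa/s},\\[3pt] \dfrac{\kappa r^2}{ns},& r\sqrt{\kappa/s}\le n\le r\kappa/s,\\[8pt] \max\Big\{1,\ \dfrac{r}{1+\ln(ns/(\kappa r))}\Big\},& n\ge r\kappa/s.\end{cases}$$

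**Theorem 1.** *Let $s\le\kappa$, $\ r=\ln(\Delta/\varepsilon)\ge1$ and $Ns\ge C(\sigma^2/(\mu\varepsilon)+\kappa r)$.*

*(a) With one choice of parameters, `FLINP` has expected excess risk at most $\varepsilon$ on every problem, and for all $n$ simultaneously*
$$R(n)\le C\min\Big\{r\sqrt{\kappa/s},\ \ r+\frac{\kappa r^2\ln^2\kappa}{ns}\Big\}.$$

*(b) For any given $n\le N/2$, the parameters can be chosen so that the same accuracy is reached with $R(n)\le CW_r(n)$.*

In particular, only $O(r)$ rounds involve any node beyond the first $\lceil\kappa r\ln^2\kappa/s\rceil$. Each sample is used in at most one batch.

### 4.2 Lower Bounds on Participation

Write
$$\Delta_0=\min\{\Delta,\sigma^2/L\},\qquad h=\min\{s,\lceil\log_4N\rceil\}.$$
The following estimate is the core of our lower bounds.

**Proposition 2.** *Fix a set $\mathcal F$ of nodes and integers $n\ge0$, $k\ge1$. Suppose that in every run an algorithm contacts at most $n$ distinct nodes of $\mathcal F$ and waits fewer than $k$ times for the nodes outside $\mathcal F$. Then on some problem*
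$$\mathbb E\,\mathcal E(\hat w)\ge\frac{\Delta_0}{100}\exp\left(-8hk\operatorname{arsinh}\sqrt{\frac{4s+ns/(hk)}{\kappa-1}}\right).$$

The number of requests to $\mathcal F$ is unrestricted. Nevertheless, the $ns$ samples of these nodes enter the bound only after division by the number of waits.

In the hard problem, each coordinate is seen by a fraction $p$ of the samples, and the minimizer there is proportional to $1/(1+(\kappa-1)p)$. The fast nodes miss such a coordinate with probability $(1-p)^{ns}$. On the missed coordinates, a method with few waits can only approximate the minimizer by a low-degree polynomial in $p$.

**Theorem 2.** *Let $s\le\kappa$, $\ r=\ln(\Delta_0/\varepsilon)\ge10$ and $ns\le c\,\sigma^2/(\mu\varepsilon)$. Every algorithm with expected excess risk at most $\varepsilon$ on all problems satisfies*
$$R(n)\ge c\,W_r(n)/h .$$

For $\varepsilon=CV_{Ns}$, the condition on $n$ reads $n\le cN$. When $\Delta\le\sigma^2/L$, Theorems 1(b) and 2 have the same $r$ and differ by a factor $O(h)$. For bounded $s$ they then determine the optimal $R(n)$ up to a constant in all three regimes, including the squared logarithm $r^2$ in the middle one. For larger $\Delta$, the two values of $r$ differ by $\ln(L\Delta/\sigma^2)$.

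The next result shows that the order of the rounds also matters.

**Theorem 3.** *If a growing algorithm has $R(n)<k$ for an integer $k$, then on some problem*
$$\mathbb E\,\mathcal E(\hat w)\ge\frac1{128}\min\Big\{\Delta_0,\frac{V_{ns}}{16}\Big\}\exp\Big(-19hk\sqrt{s/\kappa}\Big).$$

Suppose that $V_{ns}\le\Delta_0$. Then a growing algorithm that reaches accuracy $CV_{Ns}$ must have
$$R(n)+1\ge\frac{\sqrt{\kappa/s}}{19h}\,\ln\frac{cN}{n}.$$
Hence a better subroutine or switching rule cannot remove the polynomial dependence on $\kappa/s$ from the waiting profile of `FLANP`. To remove it, the method must return to the fast nodes after hearing from the slow ones.

**Remark 1.** All our lower bounds are proved for $\frac\mu2\mathbb E\|\hat w-w^*\|^2$. They therefore also apply to the empirical criterion of Reisizadeh et al. (2020). Indeed, let $L_N$ be the empirical risk of all samples and $w_N^*$ its minimizer. Since $\|w_N^*-w^*\|\le\|\nabla L_N(w^*)\|/\mu$, the bound $\mathbb E[L_N(\hat w)-L_N(w_N^*)]\le\varepsilon$ implies $\frac\mu2\mathbb E\|\hat w-w^*\|^2\le2\varepsilon+V_{Ns}$.

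### 4.3 Wall-Clock Time Analysis

For a deadline $t$ and an integer $k\ge1$, let
$$m_k(t)=\sum_{i:\ T_i\le t/k}\min\{s,\lfloor t/T_i\rfloor\}.$$
This counts the samples that can be read by time $t$ on nodes fast enough to reply $k$ times. For $\kappa\le m\le Ns$, define
$$t^*(m)=\min\big\{t:\ m_1(t)\ge m,\ \text{ and }\ m_k(t)\ge\kappa/k\ \text{ for all } 1\le k\le\sqrt\kappa\big\}.$$

**Theorem 4.** *Let $\kappa\le m\le Ns$ and $r=\ln(\Delta/V_m)\ge1$.*

*(a) Every algorithm that stops by a deadline $t<t^*(m)$ has expected excess risk at least $cV_m$ on some problem. This holds even without the span condition on local steps.*

*(b) If $m\ge C\kappa r$, then `FLINP`, with an assignment of samples adapted to the speeds, reaches expected excess risk $17V_m$ in time $O(r^2\ln^3\kappa)\cdot t^*(m)$.*

We now apply this to the exponential model used by Reisizadeh et al. (2020).

**Proposition 3.** *Let $T_1\le\dots\le T_N$ be the order statistics of $N$ independent exponential variables of rate $\lambda$, and let $\kappa\le Ns/2$. Then $\mathbb E\,t^*(Ns/2)\le6s/\lambda$.*

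*Proof.* Let $\Theta=\max_{i\le\lceil N/2\rceil}NT_i/i$ and $t=s\Theta$. Each node $i\le\lceil N/2\rceil$ has $sT_i\le t$, and it has $T_i\le t/k$ if $i\le Ns/k$. Hence, for $k\le\sqrt\kappa$,
$$m_k(t)\ge s\min\{\lceil N/2\rceil,\lfloor Ns/k\rfloor\}\ge Ns/(2k),$$
which gives $t^*(Ns/2)\le s\Theta$.

We can write $T_i=\sum_{l\le i}E_l/(\lambda(N-l+1))$ with independent standard exponentials $E_l$. Thus $\Theta\le\frac2\lambda\sup_i\frac1i\sum_{l\le i}E_l$. The sample means form a reverse martingale, so Doob's $L^2$ inequality bounds the expected supremum by $2\sqrt2$. ∎

Under the conditions of Theorem 4(b) with $m=Ns/2$, `FLINP` thus reaches statistical accuracy in expected time $\widetilde O(s/\lambda)$. The guarantee for `FLANP` in this model is of order $\kappa s\log N/\lambda$. When $\Delta_0\ge CV_{Ns}$, Theorem 3 forces any growing method to make $\widetilde\Omega(\sqrt{\kappa/s})$ rounds of duration at least $T_{\lceil cN\rceil}$, whose mean is at least $c/\lambda$. For bounded $s$, interleaving is therefore faster than every growing schedule by a factor $\widetilde\Omega(\sqrt\kappa)$.

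**Remark 2.** We do not settle whether the factor $h$ in Theorem 2 or the factor $\ln^2\kappa$ in Theorem 1(a) can be removed. Our hard problems have exponentially large dimension, and we do not know whether the $\kappa/(ns)$ law holds for general losses in polynomial dimension. The constants are not optimized, and we report no experiments.

## A Proof of Proposition 1

Let $e=g-\nabla\mathcal L(w)$ and $F(x)=\mathcal L(x)+\langle e,x\rangle$, and let $\hat x$ minimize $F$. Define
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad \Phi(x,v)=F(x)-F(\hat x)+\mu\|v-\hat x\|^2 .$$
The function $\Phi$ is nonnegative and jointly convex, and $D$ is also the Bregman divergence of $\mathcal L$.

A convex function $f$ with $L$-Lipschitz gradient satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2L\,(f(x)-f(y)-\langle\nabla f(y),x-y\rangle)$ (Nesterov, 2004, Theorem 2.1.5). Applying this to each loss gives, for all $x,x',y$,
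$$\mathbb E_Z\|\nabla\ell(x,Z)-\nabla\ell(x',Z)\|^2\le4L\,\big(D(x,y)+D(x',y)\big).\tag{1}$$

**The errors.** Let $e_t^j=d_t^j-\nabla\mathcal L(u_t^j)+\nabla\mathcal L(u_t^{j+1})$. Since $u_t^J=w$, the sum defining $g_t$ telescopes:
$$g_t=\nabla F(y_t)+\sum_{j<J}e_t^j .$$
The points $u_t^j$, $u_t^{j+1}$ and $v_t^j$ are constant on each level-$j$ block. They are determined before the level-$j$ batch of that block is read. Consequently,
$$\mathbb E\langle e_t^j,v_t^j-\hat x\rangle=0,\qquad \mathbb E\|e_t^j\|^2\le\frac{4L}{B_j}\,\mathbb E\big[D(u_t^j,y_t)+D(u_t^{j+1},y_t)\big].\tag{2}$$
For the second bound, we first bound the conditional variance at the start of the block and then apply (1) with $y=y_t$. Since (1) holds for every $y$, it does not matter that $y_t$ may depend on the batch.

We have $2/(\beta_jB_j)\le\beta_{j+1}/2\le\beta_j/2$ and $D(u_t^0,y_t)=0$. Hence (2) implies
$$\sum_{j<J}\frac{\mathbb E\|e_t^j\|^2}{2L\beta_j}\le\sum_{j=1}^J\beta_j\,\mathbb E\,D(x_t^j,y_t).\tag{3}$$

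**One step.** The updates give
$$(1+\alpha)(x_t-y_t)=\alpha(v_t-\bar v_t)=\sum_j\beta_j(x_t^j-y_t)+\alpha(v_t-y_t).$$
We use smoothness of $F$ at $y_t$, the identity $L\alpha^2=\mu$, convexity of the squared norm, and $F(y_t)+\langle\nabla F(y_t),\hat x-y_t\rangle\le F(\hat x)$. This yields
$$\begin{aligned}(1+\alpha)F(x_t)\le{}&\sum_j\beta_j\big[F(x_t^j)-D(x_t^j,y_t)\big]+\alpha F(\hat x)\\&+\alpha\langle\nabla F(y_t),v_t-\hat x\rangle+\frac\mu2\sum_j\beta_j\|v_t-v_t^j\|^2 .\end{aligned}\tag{4}$$
Since $\alpha g_t=2\mu\sum_j\beta_j(v_t^j-v_t)$,
$$\alpha\langle g_t,v_t-\hat x\rangle=\mu\sum_j\beta_j\big[\|v_t^j-\hat x\|^2-\|v_t-\hat x\|^2-\|v_t-v_t^j\|^2\big].\tag{5}$$
By Young's inequality,
$$-\alpha\langle e_t^j,v_t-\hat x\rangle\le-\alpha\langle e_t^j,v_t^j-\hat x\rangle+\frac{\mu\beta_j}2\|v_t-v_t^j\|^2+\frac{\|e_t^j\|^2}{2L\beta_j}.\tag{6}$$
Substitute (5) and (6) into (4). The total coefficient of each $\|v_t-v_t^j\|^2$ is nonpositive. Taking expectations and using (2) and (3), we obtain
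$$\alpha\,\mathbb E[F(x_t)-F(\hat x)]+\mathbb E\,\Phi(x_t,v_t)\le\sum_j\beta_j\,\mathbb E\,\Phi(x_t^j,v_t^j).\tag{7}$$

**Summation.** By convexity and nonnegativity of $\Phi$, for every $j$,
$$\sum_t\Phi(x_t^j,v_t^j)\le2^j\Phi(w,w)+\sum_t\Phi(x_t,v_t).$$
Also $\Phi(w,w)\le3(F(w)-F(\hat x))$, $\ \sum_j\beta_j=1$ and $\sum_j2^j\beta_j\le2$. Summing (7) over $t$ and using convexity of $F$ therefore gives
$$\mathbb E[F(w^+)-F(\hat x)]\le\frac{6\sqrt\kappa}K\,\big(F(w)-F(\hat x)\big).\tag{8}$$

**Returning to $\mathcal L$.** Suppose $F_2$ is $\mu$-strongly convex with minimizer $x_2$, and $F_1=F_2\pm\langle e,\cdot\rangle$. Then $\min F_1\ge F_1(x_2)-\|e\|^2/(2\mu)$ and
$$|\langle e,x-x_2\rangle|\le F_2(x)-\min F_2+\|e\|^2/(2\mu).$$
Hence $F_1(x)-\min F_1\le2(F_2(x)-\min F_2)+\|e\|^2/\mu$. We apply this on both sides of (8):
$$\mathbb E\,\mathcal E(w^+)\le\frac{24\sqrt\kappa}K\,\mathcal E(w)+\Big(1+\frac{12\sqrt\kappa}K\Big)\frac{\|e\|^2}\mu .$$
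Since $K\ge12\sqrt\kappa$, the claim follows. ∎

## B Proof of Theorem 1

**Accuracy.** Proposition 1 and Assumption 2 give
$$\mathbb E\,\mathcal E(w_l)\le\rho^{-1}\,\mathbb E\,\mathcal E(w_{l-1})+2^{P-l}\,\frac{2\sigma^2}{\mu A}.$$
As $\rho\ge4$, it follows that
$$\mathbb E\,\mathcal E(w_P)\le\rho^{-P}\Delta+\frac{4\sigma^2}{\mu A}.\tag{9}$$
Take $A=8\sigma^2/(\mu\varepsilon)$ and $P=\lceil\log_\rho(2\Delta/\varepsilon)\rceil$. Then (9) is at most $\varepsilon$, and $P\le1+2r/\ln\rho\le3r$. The batches for $g$ use at most $2A+P$ samples.

**Weights.** Let $C_0=10^5$. Let $j_0$ be the largest integer $j\ge0$ with $C_04^j\le s$, or $0$ if there is none. Then $2^{j_0}\ge c\sqrt s$, and $j_0\le J$ because $s\le\kappa$. For an index $j_1$ specified below, set
$$\theta_j=\frac1{4J}+\frac1{48}\sum_{i\in\{j_0,j_1,J\}}2^{-|j-i|/4}.\tag{10}$$
These weights are admissible, since $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$ and $\theta_{j+1}\le2^{1/4}\theta_j$.

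The average number of samples per step used by the levels below $j$ is
$$b_j=\sum_{i<j}2^{-i}B_i\le10\sum_{l=1}^j2^l/\theta_l^2 .$$
Using the first and the second term of (10), respectively, we get
$$b_j\le320J^22^j\ \text{ for all }j,\qquad b_j\le C_02^j\ \text{ for }j\in\{j_0,j_1,J\}.\tag{11}$$
If $j_0\ge1$, a bundle has $2^{j_0}b_{j_0}\le C_04^{j_0}\le s$ samples, so it fits on one node.

Skipping at most doubles the space taken by the bundles. For $j\ge j_0$, all levels below $j$ therefore lie within the first $2PKb_j$ entries of the list. The whole run needs at most $2C_0PK^2+2A+P$ entries. For $\rho=4$ this is $O(\kappa r+\sigma^2/(\mu\varepsilon))$, which is at most $Ns$.

**Counting waits.** Each level-$j_0$ block has at most two rounds, so
$$R(n)\le2PK/2^{j_0}\quad\text{for all }n.\tag{12}$$
If $j_0\le j\le J$ and $2PKb_j\le ns$, then nodes beyond $n$ are used only in the first round of each level-$j$ block. In that case
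$$R(n)\le PK/2^j.\tag{13}$$

For $\Gamma>0$ and $n\ge1$, let $j(\Gamma)$ be the largest $j\in[j_0,J]$ with $2PK\Gamma2^j\le ns$. Suppose that either no such $j$ exists or $b_{j(\Gamma)}\le\Gamma2^{j(\Gamma)}$. Then
$$R(n)\le P+\frac{4P^2K^2\Gamma}{ns}.\tag{14}$$
Indeed, if no such $j$ exists, this follows from (12). If $j(\Gamma)=J$, then (13) gives $R(n)\le P$. Otherwise it follows from (13) and $2^{j(\Gamma)+1}>ns/(2PK\Gamma)$.

For part (a), take $\rho=4$ and $j_1=J$. Then $K=O(\sqrt\kappa)$ and $J=O(\ln\kappa)$. The claim follows from (12) and from (14) with $\Gamma=320J^2$.

For part (b), put $x=ns/(\kappa r)$ and $C_1=6\cdot48^2C_0$. There are two cases.

- If $x\le16C_1$, take $\rho=4$ and $j_1=j(C_0)$, or $j_1=J$ if $j(C_0)$ does not exist. By (12) and (14) with $\Gamma=C_0$, we have $R(n)\le C\min\{r\sqrt{\kappa/s},\,r+\kappa r^2/(ns)\}\le CW_r(n)$.
- If $x>16C_1$, take $\rho=\sqrt{x/C_1}$ and $j_1=J$. Since $K<48\rho\sqrt\kappa$, we have $2PKb_J\le2C_0PK^2\le ns$. The run fits in the network because $n\le N/2$. By (13), $R(n)\le P\le1+2r/\ln\rho\le CW_r(n)$. ∎

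## C Proof of Proposition 2

We construct a family of problems and show that the output of any algorithm is nearly confined to a certain subspace. We then bound the distance from the minimizer to that subspace. Write
$$\kappa'=\kappa-1,\qquad \varphi(p)=\frac1{1+\kappa'p}.$$

**The problems.** The parameters are a number $0<\Delta'\le\Delta_0$, an integer $M$, and a probability measure $\nu$ on $[0,1]$. Draw $p\sim\nu$, and form $S\subseteq[M]$ by including each element independently with probability $p$. Let $\pi$ be the law of $S$.

Index the coordinates of $\mathbb R^{d_1}$, where $d_1=2^M$, by the subsets of $[M]$. Define
$$H_\xi=\operatorname{diag}\big(\mathbf 1\{\xi\in S\}\big)_S,\qquad b_S=\sqrt{2\mu\Delta'\pi(S)},\qquad x^*_S=\frac{b_S}\mu\,\varphi(|S|/M).$$
Let $Q$ bound the number of vectors sent by the server, counting its output as one of them. We work in the space of $d_1\times d_2$ matrices with the Frobenius norm, where $d_2=4d_1Q$. Let $e_1$ be the first basis vector of $\mathbb R^{d_2}$.

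A sample is a pair $z=(\xi,\zeta)$. Its *label* $\xi$ is uniform on $[M]$. Its *mark* $\zeta$ is an independent Bernoulli variable with mean $\gamma=4\mu\Delta'/\sigma^2\le4/\kappa\le1$. We call the sample *marked* if $\zeta=1$.

Let $\psi$ be the Huber function with $\psi(0)=0$ whose gradient at $Y$ is the projection of $(L-\mu)Y$ onto the ball of radius $\sigma/\sqrt2$. Set
$$\tilde\ell(X,z)=\frac\mu2\|X\|^2+\psi(H_\xi X)-\frac\zeta\gamma\langle be_1^\top,X\rangle,\qquad \ell(w,z)=\tilde\ell(U^\top w,z),$$
where $U$ is an orthogonal map of the matrix space.

Assumption 1 holds because $\psi$ is convex with $(L-\mu)$-Lipschitz gradient and $H_\xi$ is a projection. The gradient variance is at most $\sigma^2/2+\|b\|^2/\gamma=\sigma^2$.

Since $\pi$ is exchangeable and $p\,\varphi(p)^2\le1/(4\kappa')$, every label satisfies
$$(L-\mu)^2\|H_\xi x^*\|^2=2\mu\kappa'^2\Delta'\ \mathbb E_\pi\Big[\tfrac{|S|}M\,\varphi\big(\tfrac{|S|}M\big)^2\Big]\le\frac{\mu\kappa'\Delta'}2\le\frac{\sigma^2}2 .$$
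Thus $x^*e_1^\top$ lies in the quadratic region of every loss. The expected gradient there has rows $\big(\mu(1+\kappa'|S|/M)x_S^*-b_S\big)e_1^\top=0$. Hence $w^*=U(x^*e_1^\top)$ and $\mathcal E(0)=\frac12\langle b,x^*\rangle\le\Delta'$. This verifies Assumption 2.

We draw $U$ from Haar measure. A lower bound that holds on average over $U$ also holds for some fixed $U$.

**The explored subspace.** We attach to each run an increasing family of subspaces $\mathcal V(t)\subseteq\mathbb R^{d_1}$, starting from $\{0\}$. When a request issued to node $i$ at time $t$ returns, we add the smallest subspace that

- contains $\mathcal V(t)$,
- contains $b$ if node $i$ has a marked sample, and
- is invariant under $H_\xi$ for every label $\xi$ of node $i$.

Let $\mathcal V$ be the final subspace.

**Lemma 1.** *Conditionally on the data and on the algorithm's random seed, with probability at least $1/2$,*
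$$\mathcal E(\hat w)\ge\frac\mu2\|\hat w-w^*\|^2\ge\frac\mu4\operatorname{dist}(x^*,\mathcal V)^2 .$$

*Proof.* We generate $U$ gradually, in the order of events in the run. At each moment $U$ has been revealed on a subspace $E$, and all replies so far are determined by what has been revealed. Each new vector on which we reveal $U$ or $U^\top$ is a function of the past. By invariance of Haar measure, $U$ therefore remains conditionally uniform among the orthogonal maps with the revealed restriction.

Suppose the server sends or outputs a vector $w$, and let $w_\perp$ be its component orthogonal to $UE$. Then $U^\top w_\perp$ is uniform on the sphere of radius $\|w_\perp\|$ in $E^\perp$. We generate it by drawing a new standard Gaussian matrix $\Xi$, projecting it onto $E^\perp$, and rescaling. Thus $U^\top w\in E+\operatorname{span}(\Xi)$. We add $U^\top w$ to $E$.

Suppose a request to node $i$ returns. Let $E'$ be the smallest subspace that contains $U^\top w$ for the vectors $w$ of this request, contains $be_1^\top$ if the node has a marked sample, and is invariant under the node's matrices $H_\xi$. We add $E'$ to $E$ and reveal $U$ on it. The gradient $\nabla\tilde\ell(X,z)$ is a linear combination of $X$, $H_\xi X$ and $\zeta be_1^\top$. By the span condition, all points and gradients of the request lie in $UE'$, so the reply is now determined. The return time was fixed when the request was issued and carries no information.

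This process uses at most $Q$ independent Gaussian matrices. Draw more if necessary, so that there are exactly $Q$. Let $\Gamma_S\subseteq\mathbb R^{d_2}$ be the span of their rows with index $S$. Let $\mathcal W$ be the space of matrices whose row $S$ lies in $\Gamma_S$ for every $S$. It contains all the Gaussian matrices and is invariant under every $H_\xi$. Induction over the two kinds of events shows that $E\subseteq\mathcal V(t)e_1^\top+\mathcal W$ at time $t$.

In particular, $U^\top\hat w=ve_1^\top+X'$ for some $v\in\mathcal V$ and $X'\in\mathcal W$. Therefore
$$\|\hat w-w^*\|^2\ge\sum_S(v_S-x_S^*)^2\operatorname{dist}(e_1,\Gamma_S)^2 .$$
Each $\Gamma_S$ is a uniformly random subspace of dimension $Q$, so $\mathbb E[1-\operatorname{dist}(e_1,\Gamma_S)^2]=Q/d_2$. By Markov's inequality and a union bound, all these squared distances are at least $1/2$ with probability at least $1-2d_1Q/d_2=1/2$. ∎

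**The distance bound.** Given $n\ge0$ and $k\ge1$, put
$$k'=hk,\qquad a=\frac1{4s+ns/k'},\qquad \vartheta=2\operatorname{arsinh}\frac1{\sqrt{\kappa'a}},\qquad \delta=\frac12e^{-2k'\vartheta}.$$

**Lemma 2.** *There is a probability measure $\nu$ on $[0,a]$ such that every polynomial $q$ of degree less than $k'$ satisfies*
$$\int(1-p)^{ns}\big(q(p)-\varphi(p)\big)^2\,d\nu(p)\ge\delta^2 .$$

*Proof.* We use a classical formula of Chebyshev (see Meinardus, 1967): for $\vartheta>0$, the uniform distance on $[-1,1]$ from $1/(\cosh\vartheta-x)$ to the polynomials of degree at most $l$ equals $e^{-l\vartheta}/\sinh^2\vartheta$.

Under the substitution $p=a(1-x)/2$, we have $\varphi(p)=(\cosh\vartheta-1)/(\cosh\vartheta-x)$. The uniform distance on $[0,a]$ from $\varphi$ to the polynomials of degree at most $2k'-1$ is therefore
$$\frac{e^{-(2k'-1)\vartheta}}{1+\cosh\vartheta}\ge\delta .$$
By duality, there is a signed measure $\tilde\nu$ on $[0,a]$ of total variation one that annihilates these polynomials and has $\int\varphi\,d\tilde\nu\ge\delta$. Let $\nu=|\tilde\nu|$.

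Set $\omega(p)=(1-p/a)^{k'}$. Both $\omega q$ and $(\omega-\omega(-1/\kappa'))\varphi$ are polynomials of degree at most $2k'-1$. Hence
$$\int\omega\,(\varphi-q)\,d\tilde\nu=\omega(-1/\kappa')\int\varphi\,d\tilde\nu\ge\delta .$$
Cauchy–Schwarz gives $\int\omega^2(\varphi-q)^2d\nu\ge\delta^2$. On $[0,a]$, Bernoulli's inequality gives $\omega^2\le\omega\le(1-p)^{k'/a}\le(1-p)^{ns}$, which completes the proof. ∎

**Lemma 3.** *Take $\nu$ from Lemma 2 and $M\ge(5\kappa'/\delta)^2$. Let $I_0,I_1,\dots,I_{N'}$ be disjoint subsets of $[M]$, where $N'\le N$, $|I_0|\le ns$, and $|I_i|=s$ for $i\ge1$. Let $G(S)$ be a sum of functions, each depending only on $S\cap I_0$ and on fewer than $k$ of the other sets $S\cap I_i$. Then*
$$\mathbb E_\pi\big(G(S)-\varphi(|S|/M)\big)^2\ge\delta^2/4 .$$

*Proof.* Fix $p\in[0,a]$, so that $sp\le1/4$. Write $\mathbb E_p$ for expectation given $p$. For $i\ge1$, the set $S\cap I_i$ equals a given subset $T\subseteq I_i$ of size $l$ with probability $f_T(p)=p^l(1-p)^{s-l}$. Let $\tilde f_T$ be the Taylor polynomial of $f_T$ of degree $h$ at zero. Since $\sum_Tf_T\equiv1$, also $\sum_T\tilde f_T\equiv1$.

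If $h=s$, then $\tilde f_T=f_T$. Otherwise $h=\lceil\log_4N\rceil$. In that case $\tilde f_T=0$ for $l>h$. For $l\le h$, Taylor's theorem gives $|f_T-\tilde f_T|\le p^l(sp)^{h+1-l}$. Also $f_T\ge\frac34p^l$. Hence, for $p>0$,
$$\sum_T\frac{(f_T-\tilde f_T)^2}{f_T}\le\frac43\sum_{l\le h}\frac{(sp)^{2h+2-l}}{l!}+\sum_{l>h}\frac{(sp)^l}{l!}\le\frac{4e}3(sp)^{h+1}\le4^{-h}\le\frac1N .$$
Define $\Lambda=\prod_{i\ge1}\tilde f_{S\cap I_i}(p)/f_{S\cap I_i}(p)$, with $\Lambda=1$ when $p=0$. Given $p$, it is independent of $S\cap I_0$. In both cases $\mathbb E_p\Lambda=1$ and $\mathbb E_p\Lambda^2\le(1+1/N)^N\le e$.

Let $q(p)=\mathbb E_p[\Lambda G\mid S\cap I_0=\emptyset]$. For each summand of $G$, a set $I_i$ on which it does not depend contributes the factor $\sum_T\tilde f_T=1$. Each of the others contributes degree at most $h$. Thus $q$ is a polynomial of degree at most $h(k-1)<k'$.

The event $S\cap I_0=\emptyset$ has probability at least $(1-p)^{ns}$. By Cauchy–Schwarz,
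$$(1-p)^{ns}\big(q(p)-\varphi(p)\big)^2\le e\,\mathbb E_p\big(G-\varphi(p)\big)^2 .$$
Integrating over $\nu$ and using Lemma 2, we get $\|G-\varphi(p)\|_{L^2}\ge\delta/\sqrt e$. Since $\varphi$ is $\kappa'$-Lipschitz on $[0,1]$,
$$\|\varphi(p)-\varphi(|S|/M)\|_{L^2}\le\frac{\kappa'}{2\sqrt M}\le\frac\delta{10}.$$
The claim follows from $e^{-1/2}-1/10\ge1/2$. ∎

**Completing the proof.** Take $\Delta'=\Delta_0$, the measure $\nu$ from Lemma 2, and $M\ge\max\{(5\kappa'/\delta)^2,\,2(Ns)^2\}$. With probability at least $3/4$, all $Ns$ labels are distinct. On this event, let $I_0$ be the set of labels of the contacted nodes of $\mathcal F$. Let $I_1,I_2,\dots$ be the label sets of the nodes outside $\mathcal F$.

Let $k(t)$ be the number of waits for nodes outside $\mathcal F$ completed by time $t$. We claim that $\mathcal V(t)$ lies in the span of the vectors $H_{\xi_1}\cdots H_{\xi_l}b$, $l\ge0$, whose labels come from $I_0$ and from at most $k(t)$ of the other sets. This follows by induction over the returns. A request to $\mathcal F$ adds only labels from $I_0$. Any other request, issued at $t$ and returned at $t'$, adds labels from one set and satisfies $k(t')\ge k(t)+1$.

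Every $v\in\mathcal V$ therefore has the form $v_S=b_SG(S)/\mu$ with $G$ as in Lemma 3. That lemma holds for every choice of the sets, so their dependence on the run is harmless. It gives
$$\frac\mu4\operatorname{dist}(x^*,\mathcal V)^2\ge\frac{\Delta'\delta^2}8.\tag{15}$$
By Lemma 1,
$$\mathbb E\,\mathcal E(\hat w)\ge\frac34\cdot\frac12\cdot\frac{\Delta_0\delta^2}8\ge\frac{\Delta_0}{100}\,e^{-4k'\vartheta},$$
which is the stated bound. ∎

## D Proof of Theorem 2

We first derive the usual sample-size bound in our model.

**Lemma 4.** *If an algorithm contacts at most $n$ distinct nodes in every run, then on some problem $\mathbb E\,\mathcal E(\hat w)\ge\frac18\min\{\Delta_0,V_{ns}/16\}$.*

*Proof.* Use the problem of Appendix C with $\Delta'=\min\{\Delta_0,V_{ns}/16\}$, $M=1$, and $\nu$ concentrated at $0$. Then $\frac\mu2\|x^*\|^2=\Delta'$ and $ns\gamma\le1/4$.

Whether a node is ever contacted is independent of its own data. Thus, with probability at least $3/4$, no contacted node has a marked sample, and then $\mathcal V=\{0\}$. This event and the event of Lemma 1 hold together with probability at least $1/4$. On their intersection, $\frac\mu2\|\hat w-w^*\|^2\ge\Delta'/2$. ∎

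Under the hypotheses of Theorem 2, the bound of Lemma 4 exceeds $\varepsilon$, so $R(n)\ge1$. Apply Proposition 2 with $\mathcal F=\{1,\dots,n\}$ and $k=R(n)+1\le2R(n)$, and put $k'=hk$. Since $r\ge10>2\ln100$, we obtain
$$k'\operatorname{arsinh}u\ge\frac r{16},\qquad\text{where}\quad u^2=\frac{4s+ns/k'}{\kappa-1}\le\frac{6s}\kappa\Big(1+\frac n{k'}\Big).\tag{16}$$
From $\operatorname{arsinh}u\le u$ we get $k'(k'+n)\ge c\kappa r^2/s$. Hence
$$k'\ge c\min\big\{r\sqrt{\kappa/s},\ \kappa r^2/(ns)\big\},$$
which covers the first two regimes of $W_r$.

In the third regime, let $x=ns/(\kappa r)\ge1$ and $y=r/k'$. If $y\ge1$, then $u^2\le12xy$ and $\operatorname{arsinh}u\le\ln(1+2u)\le\ln(8\sqrt{xy})$. So (16) gives
$$\frac y{16}\le\ln8+\frac12\ln x+\frac12\ln y,$$
and therefore $y\le C(1+\ln x)$. The same conclusion is immediate if $y<1$. Since also $k'\ge1$, we have $k'\ge cW_r(n)$ in every regime. The theorem follows from $R(n)\ge k'/(2h)$. ∎

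## E Proof of Theorem 3

Use the problem of Appendix C with $\Delta'=\min\{\Delta_0,V_{ns}/16\}$. Choose $\nu$, $\delta$ and $M$ as in the proof of Proposition 2, but with $0$ in place of $n$, so that $a=1/(4s)$.

With probability at least $3/4-ns\gamma\ge1/2$, all labels are distinct and nodes $1,\dots,n$ have no marked sample. On this event, $\mathcal V(t)=\{0\}$ until the first round that includes a node beyond $n$. Since the algorithm is growing, that round and all later ones count toward $R(n)$. There are fewer than $k$ of them.

Each of these rounds adds the labels of at most one node to any product $H_{\xi_1}\cdots H_{\xi_l}b$. Thus Lemma 3 applies with $I_0=\emptyset$ and the label sets of all $N$ nodes, and (15) holds. By Lemma 1,
$$\mathbb E\,\mathcal E(\hat w)\ge\frac12\cdot\frac12\cdot\frac{\Delta'\delta^2}8=\frac{\Delta'}{128}\exp\Big(-8hk\operatorname{arsinh}\sqrt{4s/\kappa'}\Big).$$
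Since $\kappa'\ge3\kappa/4$, we have $8\operatorname{arsinh}\sqrt{4s/\kappa'}\le19\sqrt{s/\kappa}$, which gives the claim. ∎

## F Proof of Theorem 4

**Part (a).** Regard each sample as a separate node, with the computation time of the node that stores it. Communication is free, so the server can simulate any local procedure by issuing one request per gradient evaluation. The simulation has the same timing. It satisfies the span condition, because the server sends each evaluation point itself. It sends at most $\sum_i\lceil t/T_i\rceil$ vectors. In the new network, $s=h=1$.

Since $t<t^*(m)$, one of the following two cases occurs.

- If $m_1(t)<m$, fewer than $m$ samples are read. Lemma 4 gives expected excess risk at least $V_m/128$, because $\Delta_0\ge V_m$.
- If $m_k(t)<\kappa/k$ for some $k\le\sqrt\kappa$, let $\mathcal F$ consist of the samples stored on nodes with $T_i\le t/k$. At most $n=m_k(t)$ of them are read. Every other request lasts longer than $t/k$, so there are fewer than $k$ waits outside $\mathcal F$. The exponent in Proposition 2 is at most $8\sqrt{(4k^2+nk)/\kappa'}\le21$. The expected excess risk is therefore at least $e^{-21}V_m/100$.

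In both cases, requests that would return after the deadline can be omitted without changing the output.

**Part (b).** Run Algorithm 2 with $\rho=4$, $P=\lceil r\rceil$, $A=m/4$, $j_0=0$, and the weights (10) with $j_1=J$. By (9), the expected excess risk is at most $17V_m$. By (11), the run uses at most $C_0PK^2+m/2+P\le m$ samples.

Let $t=t^*(m)$. When listing the samples, include only $s_i=\min\{s,\lfloor t/T_i\rfloor\}$ from node $i$. The list has $m_1(t)\ge m$ entries. Assign consecutive segments to levels $0,\dots,J-1$, and then to the batches for $g$. Level $j$ has $k_j=PK/2^j$ batches. Deal its segment to these batches cyclically, so that node $i$ contributes at most $\lceil s_i/k_j\rceil$ samples to each.

Levels $0,\dots,j$ occupy the first $n_j=PKb_{j+1}$ entries, and $n_j\ge K\ge\sqrt\kappa$. Put $k=\max\{1,\lfloor\kappa/n_j\rfloor\}$, so that $\kappa/(2n_j)\le k\le\sqrt\kappa$. Every node holding one of these entries has $T_i\le t/k$. For $k=1$ this holds for all listed nodes. For $k>1$ it follows from $m_k(t)\ge\kappa/k\ge n_j$.

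Each sample in a level-$j$ batch is evaluated at two points, and $s_iT_i\le t$. One such batch therefore takes time at most $2t/k_j+2t/k$. By (11), all batches of level $j$ together take at most
$$2t+\frac{2tk_j}k\le2t+\frac{4t\,k_jn_j}\kappa\le2t+\frac{2560\,t\,P^2K^2J^2}\kappa=O(r^2\ln^2\kappa)\,t .$$
Each of the $P$ batches for $g$ takes time at most $t$. A round lasts no longer than the sum of the times of its batches. Summing over the $J=O(\ln\kappa)$ levels gives a total time of $O(r^2\ln^3\kappa)\,t^*(m)$. ∎
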